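# Linear marginal quantiles at one level characterize Gaussian and elliptical laws among regular densities in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal screening in quantile varying-coefficient models fits a conditional quantile that is linear in one covariate. We determine when such models are correctly specified in all directions. Call a density regular if it is positive and continuous on an open convex set, vanishes elsewhere, and has a bounded, integrable, radially nonincreasing majorant. No moment is required. Suppose that a random vector of dimension $d\ge3$ has a regular density and that, at one level $\tau$, the conditional quantile of every linear combination given any other is affine. We prove that the vector is elliptical if $\tau=1/2$ and Gaussian if $\tau\ne1/2$. The converses hold, and the result is the same for any fixed number $k<d$ of conditioning variables. Hence, whatever the error law, the marginal varying-coefficient model holds for all coefficients and directions only if such a design is conditionally Gaussian, or conditionally elliptical at the median. For designs with an everywhere positive density, we also classify validity for all coefficients and levels in the coordinate directions. This forces homoscedastic errors given the exposure.

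**Keywords:** quantile regression; marginal screening; varying-coefficient model; linearity condition; elliptical distribution; characterization of the normal law

*AMS Subject Classifications:* Primary: 62H05; Secondary: 62E10, 62G08

## 1. Introduction

Varying-coefficient quantile regression describes how the effects of covariates on a conditional quantile change with an exposure variable [18]. In ultra-high dimension, the covariates are usually screened first by marginal fits. Fan and Lv [6] introduced this approach for linear models. Fan *et al.* [7] extended it to varying-coefficient mean regression, and He *et al.* [11] to nonparametric marginal quantiles.

Zhang *et al.* [23] combined the last two ideas. They fit a marginal quantile that is linear in each covariate given the exposure, and identify this fit with the true marginal conditional quantile. The identification matters, because their signal condition concerns the true quantile while their statistic estimates the linear fit. In general the fit is only a weighted approximation [1]. This raises the question of which distributions have linear marginal quantiles.

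For conditional means the answer is classical. Linearity of regressions among all linear combinations leads to elliptical symmetry, by results of Vershik [22], Hardin [10] and Eaton [5]. With one regressor and infinite variance this conclusion fails, since every symmetric stable law with a finite mean has linear simple regressions [15]. Among elliptical laws, constant conditional variance singles out the Gaussian [16]. Hall and Li [9] showed that, in high dimension, approximate linearity holds in most directions under weak conditions.

Much less is known for quantiles, which are not additive and obey no tower rule. The closest result we know is that of Barnes *et al.* [2]. They proved that the conditional median of a signal observed in independent Gaussian noise is linear only if the signal is Gaussian. They need only one regression, but their model has Gaussian noise built in. We know of no quantile counterpart of the characterization of elliptical laws.

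This paper proves such a counterpart for regular densities in dimension at least three. Linear conditional medians in all directions characterize elliptical laws. Linear conditional quantiles at any other single level characterize Gaussian laws. One regressor suffices and no moment is needed, so medians are more rigid than means. We do not settle the planar case.

The proof is geometric. Tilting a quantile plane shows that the centroids of parallel lines in it are collinear. This is a conditional form of the formula for the derivative of a quantile [8]. An incidence argument then shows that centroids from different quantile planes are coplanar. The compatibility relations for line integrals, which go back to John [13], turn coplanarity into elliptical symmetry. Ellipsoids have related characterizations by centroids [20].

Section 2 defines the linearity property. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

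## 2. Linear marginal quantile regression

### 2.1 The marginal varying-coefficient model

Consider the model
$$Y=\beta^T(U)X+\epsilon, \tag{1}$$
with covariates $X\in\mathbb R^p$ and exposure $U$. Fix $\tau\in(0,1)$. A number $m$ is a $\tau$-quantile of $V$ if $P(V<m)\le\tau\le P(V\le m)$. For a direction $b\ne0$, the marginal model is
$$Q_\tau(Y\mid b^TX,U)=\gamma_0(U)+\gamma_1(U)\,b^TX. \tag{2}$$
This means that the right side is almost surely a conditional $\tau$-quantile. Coordinate directions give the model of [23]. Other directions arise when contrasts or linearly preprocessed covariates are screened.

Failure of (2) creates a blind spot for screening. To see this, omit $U$ and suppose $E|X|<\infty$. Let (2) fail for $\beta$, and let $\gamma_1$ be a population slope of the linear quantile regression of $Y$ on $b^TX$. For the coefficient vector $\beta-\gamma_1b$, zero is an optimal slope, although the true marginal quantile is not constant.

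### 2.2 Linear conditional quantiles

Let $Z$ have a density on $\mathbb R^d$, and let $1\le k\le d-1$. We say that $Z$ has property $L_k(\tau)$ if, for all linearly independent $a,b_1,\dots,b_k\in\mathbb R^d$, there is an affine function $\ell$ with
$$P\{a^TZ\le \ell(b_1^TZ,\dots,b_k^TZ)\mid b_1^TZ,\dots,b_k^TZ\}=\tau\quad\text{a.s.}$$
Replacing $a$ by $-a$ shows that $L_k(\tau)$ and $L_k(1-\tau)$ are equivalent. We call $Z$ *elliptical* if some invertible affine image of $Z$ has a rotation invariant law.

## 3. Theoretical properties

### 3.1 The characterization

We call $Z$ *regular* if it has a density $f$ that satisfies the following conditions.

(i) $f$ is positive and continuous on an open convex set $D\subset\mathbb R^d$, and $f=0$ outside $D$.

(ii) $f(x)\le g(|x|)$ for a bounded nonincreasing function $g$ with $\int_0^\infty r^{d-1}g(r)\,dr<\infty$.

All log-concave densities and all multivariate $t$ densities are regular. The conditions imply no moment and no differentiability. They do exclude some heavy-tailed laws, such as that of independent Cauchy coordinates.

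**Theorem 1.** *Let $Z$ be regular, $d\ge3$ and $1\le k\le d-1$.*

*(1) $Z$ has property $L_k(1/2)$ if and only if it is elliptical.*

*(2) For each $\tau\ne1/2$, $Z$ has property $L_k(\tau)$ if and only if it is Gaussian.*

For log-concave laws the conclusion is stable, uniformly in the dimension. Put
$$\Delta_\tau(Z)=\sup_{a,b}\ \inf_{\ell}\ E\big|P\{a^TZ\le\ell(b^TZ)\mid b^TZ\}-\tau\big|,$$
where $a,b$ are linearly independent and $\ell$ is affine.

**Corollary 1.** *For every $\tau$ and $\delta>0$ there is $\kappa=\kappa(\tau,\delta)>0$ with the following property. Let $d\ge3$, and let $Z$ be log-concave with mean zero, identity covariance and $\Delta_\tau(Z)\le\kappa$. Then every three-dimensional orthogonal projection of $Z$ is within total variation distance $\delta$ of $N(0,I_3)$ if $\tau\ne1/2$, and of a rotation invariant law if $\tau=1/2$.*

### 3.2 Validity of the marginal screening model

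The next result puts no condition on the error. It may be heteroscedastic and need not have moments.

**Theorem 2.** *Let $S\subset\{1,\dots,p\}$ with $|S|\ge3$, and suppose that the law of $X_S$ given $U=u$ is regular for almost every $u$. Fix $\tau$ and the joint law of $(U,X,\epsilon)$. Assume that (2) holds for every constant coefficient vector $\beta$ and every direction $b$ supported on $S$. Then, for almost every $u$, the law of $X_S$ given $U=u$ is elliptical if $\tau=1/2$ and Gaussian if $\tau\ne1/2$.*

*Conversely, let $\epsilon$ be independent of $X_S$ given $U$. If $X_S$ is conditionally Gaussian, then (2) holds at every level for all $\beta(\cdot)$ and $b$ supported on $S$. If $X_S$ is conditionally elliptical and $\epsilon$ is conditionally symmetric, the same is true at the median.*

*Remark 1.* The hypothesis of Theorem 2 does not force homoscedasticity. Let $(X,\epsilon)$ be standard normal and $\tau>1/2$. Every half-space of probability $\tau$ contains the centered ball of radius $\Phi^{-1}(\tau)$. Moving mass inside this ball, parallel to the $\epsilon$-axis, leaves the conditional probability of each such half-space given $X$ unchanged. Thus (2) remains valid.

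Theorem 2 uses one level and all directions. If only the coordinate directions are used, but at all levels, a classification follows from the Darmois–Skitovich theorem. The argument resembles the one that identifies linear non-Gaussian causal models [21].

**Theorem 3.** *Suppose that, for almost every $u$, the law of $X$ given $U=u$ has a density that is positive on $\mathbb R^p$. Then (2) holds for all constant $\beta$, all coordinate directions and all $\tau\in(0,1)$ if and only if the following hold given $U=u$, for almost every $u$.*

*(1) The coordinates of $X$ split into independent groups, each of which is a single variable or a Gaussian vector.*

*(2) For some vector $\delta(u)$, the variable $\epsilon-\delta^T(u)X$ is independent of $X$.*

*Remark 2.* In the situation of Theorem 3, neither the joint nor the marginal quantile slopes depend on $\tau$. In particular, the active set is the same at every level.

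## 4. Examples

*Example 1.* One simulation design in [23] is $X_j=(W_j+t_1U_1)/(1+t_1)$ with $t_1>0$. Here the $W_j$ are standard normal, $U_1$ is uniform, and all these variables and the exposure are independent. This design is log-concave. It is not elliptical, because $X_1-X_2$ is normal and $X_1$ is not. By Theorem 2, for every level and every error law, (2) fails for some $\beta$ and $b$ supported on three covariates. By Theorem 3, it also fails in a coordinate direction for some $\beta$ and some level.

*Example 2.* For the spherical $t$ law with $\nu$ degrees of freedom,
$$Q_\tau(Z_2\mid Z_1=t)=t_{\nu+1,\tau}\{(\nu+t^2)/(\nu+1)\}^{1/2},$$
where $t_{\nu+1,\tau}$ is the Student quantile. This is affine only at the median.

*Example 3.* Let $S_1,S_2$ be independent vectors in $\mathbb R^3$ with characteristic function $e^{-|\xi|^\alpha}$, where $1<\alpha<2$. Put $Z=S_1+BS_2$ with $B=\mathrm{diag}(2,1,1)$. Each summand has a positive continuous density of order $|x|^{-3-\alpha}$, so $Z$ is regular. All its simple conditional means are linear [15]. It is not elliptical, since $(|\xi|^\alpha+|B\xi|^\alpha)^{2/\alpha}$ is not a quadratic form. By Theorem 1, some simple conditional median is nonlinear.

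## 5. Proofs

### 5.1 Preliminaries

The image of a regular vector under a surjective affine map is regular. This is clear for invertible maps. For a coordinate projection, integrate the majorant along the fibres. Continuity follows by dominated convergence, because a fibre that meets $D$ meets $\partial D$ in a null set. Property $L_1(\tau)$ also passes to such images.

For a regular vector, a linear form has a conditional density that is positive on an interval and zero elsewhere, given any forms linearly independent of it. Its conditional quantiles are therefore unique. Let $q(c)$ be the $\tau$-quantile of $c^TZ$. The function $q$ is continuous and positively homogeneous. For $c\ne0$, write
$$A_c=\{c^TZ\le q(c)\},\qquad H_c=\{x:c^Tx=q(c)\}.$$
Each $H_c$ meets $D$. If $\tau=1/2$, then $q$ is odd. If $\tau\neq1/2$, then $q(c)+q(-c)\ne0$ for all $c\ne0$.

**Lemma 1.** *Let $(V_n,T_n)\to(V,T)$ in distribution in $\mathbb R\times\mathbb R^k$, where $(V,T)$ has a density. Let $\ell_n$ be affine functions such that, for every bounded continuous $h\ge0$,*
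$$\limsup_n E[(I\{V_n<\ell_n(T_n)\}-\tau)h(T_n)]\le0\le\liminf_n E[(I\{V_n\le\ell_n(T_n)\}-\tau)h(T_n)].$$
*Then the coefficients of $\ell_n$ are bounded, and every limit point $\ell$ satisfies $P\{V\le\ell(T)\mid T\}=\tau$.*

The hypothesis holds, in particular, when $\ell_n(T_n)$ is a conditional $\tau$-quantile of $V_n$.

*Proof.* Normalize the coefficient vector of $v-\ell_n(t)$ to unit length, and let $\lambda v-\ell(t)$ be a subsequential limit. Its zero set has probability zero. Hence both indicators converge to $I\{\lambda V\le\ell(T)\}$, jointly in distribution with $T_n$. It follows that $P\{\lambda V\le\ell(T)\mid T\}=\tau$. This is impossible if $\lambda=0$, since the event is then determined by $T$. ∎

**Lemma 2.** *Let $Z$ be regular with property $L_k(\tau)$.*

*(a) For every two-dimensional subspace $F$ and nonzero $c\in F$, there is a nonzero $b\in F$ such that $A_c$ is independent of $b^TZ$. It is unique up to a scalar and is not parallel to $c$.*

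*(b) $Z$ has property $L_1(\tau)$.*

*Proof.* (a) Take a subspace $F'\supset F$ of dimension $k+1$. For a unit vector $e\in F'$, put $B_e=F'\cap e^\perp$. By $L_k(\tau)$, there is a unique $c(e)\in e+B_e$ such that $A_{c(e)}$ is independent of the projection of $Z$ on $B_e$. Lemma 1 and uniqueness show that $c(e)$ is continuous.

Since $e^Tc(e)=1$, the map $e\mapsto c(e)/|c(e)|$ of the sphere of $F'$ is homotopic to the identity. It has degree one and is therefore onto. Choose $e$ such that $c(e)$ is a positive multiple of $c$, and take any nonzero $b\in F\cap e^\perp$.

No such $b$ is parallel to $c$, because $A_c$ is determined by $c^TZ$. For uniqueness, suppose that both $b$ and $b+\lambda c$ work, with $\lambda>0$. Put $T=b^TZ$ and $T'=T+\lambda\{c^TZ-q(c)\}$. For a bounded strictly increasing $h$,
$$E[h(T')\mid A_c]<E[h(T)\mid A_c]=E[h(T)\mid A_c^{\,\mathsf c}]<E[h(T')\mid A_c^{\,\mathsf c}].$$
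This contradicts the independence of $A_c$ and $T'$.

(b) Given independent $a,b$, orient their span $F$ so that $(a,b)$ is positive. For a unit vector $c\in F$, let $b(c)$ be the unit vector from (a) for which $(c,b(c))$ is positive. Independence passes to limits, so uniqueness makes $b(c)$ continuous. It has positive inner product with the quarter turn of $c$, so it is onto the unit circle.

Choose $c$ with $b(c)=b/|b|$. Then $c=\lambda a+\lambda'b$ with $\lambda>0$. The independence of $A_c$ and $b^TZ$ is the required identity. ∎

**Lemma 3.** *If $Z$ is regular and has property $L_1(\tau)$ with $\tau\ne1/2$, then $D=\mathbb R^d$.*

*Proof.* A proper open convex set lies in a half-space, so by projection we may take $d=2$. Suppose $D\ne\mathbb R^2$. For $b\neq0$, let $I_b=\{b^Tx:x\in D\}$. The conditional $\tau$- and $(1-\tau)$-quantiles given $b^TZ$ trace two distinct lines. Their parts over the closure of $I_b$ lie in $\bar D$.

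Suppose first that $\bar D$ contains a line. Then $D$ is a strip or a half-plane, with some normal $c$. For each $b$ not parallel to $c$ we have $I_b=\mathbb R$. The affine conditional quantile of $c^TZ$ given $b^TZ$ is bounded on one side, so it is constant. Thus $A_c$ is independent of $b^TZ$ for all these $b$, contrary to Lemma 2(a).

Suppose next that $\bar D$ contains no line. Then no $I_b$ equals $\mathbb R$. Hence $\bar D$ has at most one recession direction, since otherwise some $b$ would take opposite signs on two of them. The boundary contains segments in at most countably many directions, so we may choose $b$ orthogonal to none of them.

At a finite end of $I_b$, both quantile lines pass through the only point of $\bar D$ on the supporting line. At an infinite end, both have the recession direction. At least one end is finite, so the two lines coincide. This is a contradiction. ∎

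### 5.2 Centroids of parallel lines

In this subsection and the next, $d=3$ and $Z$ is regular with property $L_1(\tau)$. The *centroid* of a line that meets $D$ is its center of mass under the weight $f$. It exists by (ii), and it is equivariant under affine changes of coordinates.

For $y,\xi\in\mathbb R^2$, consider the line $\{(y+s\xi,s):s\in\mathbb R\}$, and put
$$M_j(y,\xi)=\int s^jf(y+s\xi,s)\,ds,\qquad j=0,1,2.$$
The integrands are dominated by the integrable functions $|s|^jg(|s|)$. Thus the $M_j$ are bounded, they are continuous on the set of lines that meet $D$, and $M_2(y,0)\to0$ as $|y|\to\infty$. The centroid is the point with $s=M_1/M_0$.

For a smooth compactly supported $\phi$,
$$\int\phi(y)M_j(y,\xi)\,dy=\iint s^j\phi(y-s\xi)f(y,s)\,dy\,ds.$$
The left side is continuous in $\xi$ for $j\le 2$, by dominated convergence. The fundamental theorem of calculus and Fubini's theorem, applied on the right, show that it is continuously differentiable for $j=0,1$, with
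$$\nabla_\xi\int\phi\,M_j\,dy=-\int M_{j+1}\nabla\phi\,dy. \tag{3}$$

**Lemma 4.** *Let $c\ne0$, and let $\omega\neq0$ be orthogonal to $c$. The centroids of the lines in $H_c$ that are parallel to $\omega$ and meet $D$ are collinear. If $q\equiv0$, their line passes through the origin.*

*Proof.* By Lemma 2(a), choose $b\in\omega^\perp$ such that $A_c$ is independent of $b^TZ$. Use the coordinates
$$(c^Tx-q(c),\ b^Tx,\ \omega^Tx),$$
keeping the notation $Z,f,g$. Then $P(Z_1\le0\mid Z_2)=\tau$, and the lines in question are $\{(0,t,s):s\in\mathbb R\}$.

For $h=1/n$, property $L_1(\tau)$ gives an affine $\ell_h$ with
$$P\{Z_1\le hZ_3+\ell_h(Z_2)\mid Z_2\}=\tau .$$
By Lemma 1 and uniqueness, $\ell_h\to0$. Subtracting the two conditional probabilities gives, for almost every $t$,
$$\int\{hs+\ell_h(t)\}f_h(t,s)\,ds=0,\qquad f_h(t,s)=\int_0^1f\big(v\{hs+\ell_h(t)\},t,s\big)\,dv.$$
We have $f_h(t,s)\le g(|s|)$. If the line indexed by $t$ meets $D$, then $f_h(t,s)\to f(0,t,s)$ for all but at most two values of $s$. Hence
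$$-\frac{\ell_h(t)}h\longrightarrow\frac{\int sf(0,t,s)\,ds}{\int f(0,t,s)\,ds}.$$
The right side is continuous and is an almost everywhere limit of affine functions. It is therefore affine.

If $q\equiv0$, the change of coordinates is linear. Then $\ell_h(0)$ is the $\tau$-quantile of a linear form, so it is zero and the limit is linear. ∎

Call a line *admissible* if it meets $D$ and lies in some $H_c$. The line $(y,\xi)$ lies in some $H_c$ exactly when
$$e^Ty=q(e,-e^T\xi)\quad\text{for some unit vector }e\in\mathbb R^2 .$$
If $\tau=1/2$, the difference of the two sides is odd in $e$, so every line that meets $D$ is admissible. If $\tau\ne1/2$, the difference changes sign when $|y|$ is large. By Lemma 3, there is then an $R$ such that every line with $|\xi|\le1$ and $|y|>R$ is admissible.

**Lemma 5.** *Let $\omega\neq0$. Suppose that either (a) $q$ is not linear on $\omega^\perp$, or (b) $q$ is linear on $\mathbb R^3$. Then the centroids of all admissible lines parallel to $\omega$ lie in one plane that is not parallel to $\omega$.*

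*Proof.* (a) Take $\omega=(0,0,1)$, and let $D_0$ be the projection of $D$ along $\omega$. On $D_0$, put $\mu(y)=M_1(y,0)/M_0(y,0)$. For $c\perp\omega$, the plane $H_c$ projects to a line $l_c$. By Lemma 4, $\mu$ is affine on each $l_c\cap D_0$.

Any two nonparallel lines $l_c,l_{c'}$ meet in $D_0$. For $\tau\ne1/2$ this follows from Lemma 3. For $\tau=1/2$, opposite quadrants formed by the two lines have equal probabilities. If one opposite pair had probability zero, the open set $D_0$ would be disconnected. So all four quadrants meet $D_0$, and their common vertex belongs to $D_0$ by convexity.

Since $q$ is not linear on $\omega^\perp$, the lines $l_c$ have no common point. By continuity of $q$, three of them form a nondegenerate triangle. Let $\mu_*$ be the affine function that agrees with $\mu$ at its vertices. Then $\mu=\mu_*$ on these three lines within $D_0$.

Any $l_c$ parallel to none of the three meets their union in at least two distinct points of $D_0$. Hence $\mu=\mu_*$ on $l_c\cap D_0$. The remaining directions follow by continuity of $q$ and $\mu$.

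(b) Here $\tau=1/2$. Translate so that $q\equiv0$. Then $0\in D$, since every plane through the origin halves the mass. Choose coordinates in which the third coordinate of $\omega$ is nonzero.

Let $u\in\mathbb R^2$ be a unit vector. The plane spanned by $(u,0)$ and $(\xi,1)$ is one of the $H_c$. By Lemma 4, there is a number $\eta(\xi,u)$ with
$$M_1(ru,\xi)=r\,\eta(\xi,u)M_0(ru,\xi),\qquad r\in\mathbb R. \tag{4}$$
Fixing a small $r\ne0$ shows that $\eta$ is continuous in $\xi$.

The argument for (3), applied within this plane, and (4) give, for $\phi\in C_c^\infty(\mathbb R)$,
$$\int\phi(r)\{M_0(ru,\xi+\lambda u)-M_0(ru,\xi)\}\,dr=-\int_0^\lambda\eta(\xi+vu,u)\int r\phi'(r)M_0(ru,\xi+vu)\,dr\,dv.$$
Take $\phi(r)=\varepsilon^{-1}\phi_0(r/\varepsilon)$ with $\int\phi_0=1$. Both $\phi(r)$ and $-r\phi'(r)$ have integral one, bounded $L_1$ norm and support shrinking to zero. Letting $\varepsilon\to0$ gives
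$$M_0(0,\xi+\lambda u)-M_0(0,\xi)=\int_0^\lambda\eta(\xi+vu,u)M_0(0,\xi+vu)\,dv.$$
Thus $\Lambda(\xi)=\log M_0(0,\xi)$ has the directional derivatives $\eta(\xi,u)$, which are continuous in $\xi$. Hence $\Lambda$ is continuously differentiable and $\eta(\xi,u)=u^T\nabla\Lambda(\xi)$. By (4), $M_1(y,\xi)=y^T\nabla\Lambda(\xi)\,M_0(y,\xi)$ for all $y$. This proves the claim. ∎

### 5.3 From coplanar centroids to ellipses

**Lemma 6.** *Suppose that the conclusion of Lemma 5 holds for all directions near $\omega$. Let $\bar f$ be the density of the projection of $Z$ along $\omega$. Then there is a function $N(y)=(y-o)^TC(y-o)$, with $C$ positive definite, such that $\bar f$ is a function of $N$. This holds on the whole plane if $\tau=1/2$, and outside a bounded set if $\tau\ne1/2$.*

*Proof.* Choose affine coordinates in which $\omega=(0,0,1)$ and its plane of centroids is $\{x_3=0\}$. Then $\bar f=M_0(\cdot,0)$. Put $G=\mathbb R^2$ if $\tau=1/2$, and $G=\{|y|>R\}$ otherwise. For all small $\xi$,
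$$M_1(y,\xi)=\{\eta^T(\xi)y+\chi(\xi)\}M_0(y,\xi),\qquad y\in G, \tag{5}$$
where $\eta(0)=0$ and $\chi(0)=0$. For lines that miss $D$, both sides vanish.

Choose a smooth nonzero $\phi_0\ge0$ with compact support in $G\cap D_0$, where $D_0$ is the projection of $D$. Integrate (5) against $\phi_0$, $y_1\phi_0$ and $y_2\phi_0$. This gives a linear system for $(\chi,\eta)$ whose matrix is positive definite at $\xi=0$. By (3), its matrix and right side are continuously differentiable. Hence $\eta$ and $\chi$ are differentiable at zero.

Now integrate (5) against any $\phi\in C_c^\infty(G)$ and differentiate at $\xi=0$. The terms that contain derivatives of $M_0$ vanish, because $\eta(0)=0$ and $\chi(0)=0$. With $W=M_2(\cdot,0)$, equation (3) yields
$$\nabla W(y)=(Ay+a)\bar f(y)\quad\text{on }G \tag{6}$$
in the sense of distributions. Here $A_{il}=\partial\eta_l/\partial\xi_i$ and $a=\nabla\chi$, both evaluated at zero.

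The function $W$ is positive and continuous on $D_0$, zero elsewhere, and tends to zero at infinity. It is continuous on the whole plane. For $\tau\ne1/2$ this holds because $D_0=\mathbb R^2$. For $\tau=1/2$, (6) gives a locally Lipschitz version of $W$. That version vanishes outside $\bar D_0$, hence on $\partial D_0$, and so equals $W$. By (6), $W$ is continuously differentiable on $G\cap D_0$.

Put $w_0=\infty$ if $\tau=1/2$, and $w_0=\min_{|y|\le R}W(y)>0$ otherwise. The set $\Omega=\{0<W<w_0\}$ is open and nonempty. In the first case it is $D_0$, and in the second it contains all large $y$. Each level set of $W$ in $\Omega$ is a compact subset of $G\cap D_0$.

Let $J$ be the quarter turn, and consider the flow
$$\dot y=J(Ay+a).$$
By (6), $W$ is constant along every orbit that starts in $\Omega$. These orbits are therefore bounded for all real times. Taking differences of orbits shows that $\{e^{tJA}:t\in\mathbb R\}$ is bounded. Hence either $A=0$, or $JA$ has nonzero purely imaginary eigenvalues.

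If $A=0$, boundedness forces $a=0$. Then $W$ is constant on $G$, which is impossible. So $\operatorname{tr}(JA)=0$ and $\det A>0$, which means that $A$ is symmetric and definite.

Let $C$ be the positive definite one of $\pm A$, and put $o=-A^{-1}a$. The orbits are the level sets of $N$. Thus $\Omega$ is a union of such level sets, and $W=w(N)$ on $\Omega$. By (6), $\bar f=\pm2w'(N)$ on $\Omega\setminus\{o\}$. This proves the lemma. ∎

### 5.4 Proof of Theorem 1

We use two published results.

* *The Lau–Rao theorem* [19]. Let $\Psi\ge0$ be locally integrable on $[0,\infty)$ and not almost everywhere zero. Let $\mu$ be a finite absolutely continuous measure on $[0,\infty)$. If $\Psi(v)=\int\Psi(v+w)\mu(dw)$ for almost every $v\ge0$, then $\Psi(v)=Ke^{-\lambda v}$ almost everywhere, where $\int e^{-\lambda w}\mu(dw)=1$.
* *The support theorem* [12, Chapter I]. Let $h$ be continuous with compact support in $\mathbb R^2$. If its integral vanishes over every line at distance more than $r$ from the origin, then $h(y)=0$ for $|y|>r$.

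**Lemma 7.** *Let a regular planar vector have property $L_1(\tau)$ with $\tau\ne1/2$. If its density satisfies $\bar f(y)=\varrho(|y|^2)$ for $|y|\ge R$, then it is Gaussian.*

*Proof.* We may assume $\tau>1/2$. By Lemma 3, $\bar f$ is positive and continuous everywhere.

Let $a,b$ be orthonormal. For $|t|\ge R$, the conditional density of $a^TZ$ at $s$, given $b^TZ=t$, is proportional to $\varrho(t^2+s^2)$. It is symmetric in $s$, is the same for $t$ and $-t$, and does not depend on $(a,b)$. Hence the affine conditional quantile is a constant $\rho>0$, the same for all $(a,b)$. By continuity,
$$\int(I\{s\le\rho\}-\tau)\,\bar f(tb+sa)\,ds=0\quad\text{for all }t\text{ and all orthonormal }a,b. \tag{7}$$

For $v\ge R^2$, put $\Psi(v)=\int_0^\infty\varrho(v+s^2)\,ds$. Let $\nu$ be the law of $\rho^2/\sin^2\Theta$, with $\Theta$ uniform on $(0,\pi/2)$. Craig's formula for the normal tail [3] states that
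$$\int_\rho^\infty e^{-\lambda s^2}ds=\int_0^\infty e^{-\lambda s^2}ds\int e^{-\lambda w}\nu(dw),\qquad\lambda>0. \tag{8}$$
By uniqueness of Laplace transforms, the image of Lebesgue measure on $(\rho,\infty)$ under $s\mapsto s^2$ is the convolution of $\nu$ with the corresponding image for $(0,\infty)$. Together with (7), this gives
$$\int\Psi(v+w)\,\nu(dw)=\int_\rho^\infty\varrho(v+s^2)\,ds=2(1-\tau)\Psi(v),\qquad v\ge R^2.$$
The Lau–Rao theorem gives $\Psi(v)=Ke^{-\lambda v}$, where $\int e^{-\lambda w}\nu(dw)=2(1-\tau)$. In particular, $\lambda>0$. In polar coordinates,
$$\int_0^\infty\Psi(v+s^2)\,ds=\frac\pi4\int_v^\infty\varrho(w)\,dw.$$
Hence $\varrho(v)=K'e^{-\lambda v}$ for $v\ge R^2$.

By (8), the function $K'e^{-\lambda|y|^2}$ also satisfies (7). So does $h(y)=\bar f(y)-K'e^{-\lambda|y|^2}$, which is continuous with compact support.

Suppose $h\ne0$, and let $r_0>0$ be the radius of the smallest centered disc that contains its support. If $t^2>r_0^2-\rho^2$, then $h(tb+sa)=0$ for $|s|\ge\rho$. For these lines, (7) reduces to $\int h(tb+sa)\,ds=0$. By the support theorem, $h$ vanishes outside the disc of radius $\{\max(r_0^2-\rho^2,0)\}^{1/2}$. This radius is less than $r_0$, a contradiction. ∎

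*Proof of Theorem 1.* For an elliptical vector, the conditional law of a linear form given other forms is symmetric about an affine function. For a Gaussian vector, it is a fixed law shifted by an affine function. This proves sufficiency.

For necessity, Lemma 2(b) reduces the problem to $k=1$. We first show that every planar projection is elliptical or Gaussian, respectively. Such a projection factors through a three-dimensional one, so for this step we may take $d=3$.

Let $\tau\ne1/2$. Then $q$ is linear on no plane, so Lemma 5(a) applies in every direction. By Lemmas 6 and 7, after an affine change of coordinates, every planar projection is Gaussian. In any dimension $d$, every linear form is therefore normal, and $Z$ is Gaussian.

Let $\tau=1/2$. Suppose that $q$ is not linear on some $\omega^\perp$. By continuity, the same holds for all nearby directions. Lemmas 5(a) and 6 show that the projection along $\omega$ is elliptical. Its median function is then linear, a contradiction. So $q$ is linear on every plane, and hence on $\mathbb R^3$. Lemmas 5(b) and 6 now show that every planar projection is elliptical.

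Return to dimension $d$. The function $q$ is linear on each plane, so it is linear, and we may translate to make it zero. Let $\sigma(c)$ be the median of $|c^TZ|$. On each plane, $\sigma^2$ is a positive definite quadratic form and the law of $c^TZ/\sigma(c)$ does not depend on $c$.

Any two vectors lie in a common plane. Hence this law is the same for all $c\neq0$, and $\sigma^2$ satisfies the parallelogram identity on $\mathbb R^d$. Thus $\sigma^2$ is a positive definite quadratic form, and the characteristic function of $Z$ is a function of it. So $Z$ is elliptical. ∎

### 5.5 Proofs of the remaining results

*Proof of Corollary 1.* Projections preserve log-concavity and do not increase $\Delta_\tau$. If the claim fails, there are standardized log-concave vectors $Z_n$ in $\mathbb R^3$ with $\Delta_\tau(Z_n)\to0$ that stay at distance more than $\delta$ from the stated laws.

Their densities have a common bound $Ke^{-\lambda|x|}$ with $\lambda>0$ [17]. So a subsequence converges weakly to a law with a density, mean zero and identity covariance. A weak limit of log-concave densities that has a density is log-concave, and the convergence holds in total variation [4]. By Lemma 1, the limit has property $L_1(\tau)$. By Theorem 1, it is standard normal or rotation invariant, respectively. This is a contradiction. ∎

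*Proof of Theorem 2.* Outside one null set of values $u$, the conditional law of $X_S$ is regular and (2) holds for all rational $\beta,b$ supported on $S$. Fix such a $u$.

Given independent $a,b\in\mathbb R^S$, take rational $a_n\to a$ and $b_n\to b$, and use $\beta=na_n$. Then
$$V_n=Y/n=a_n^TX_S+\epsilon/n$$
has an affine conditional $\tau$-quantile given $T_n=b_n^TX_S$. Lemma 1 gives $L_1(\tau)$ for $X_S$, and Theorem 1 applies.

For the converse, condition on $U$ and write $\beta^T(U)X$ as an affine function of $b^TX$ plus a residual. In the Gaussian case, the residual plus $\epsilon$ is independent of $b^TX$. In the elliptical case, it is conditionally symmetric given $b^TX$. ∎

*Proof of Theorem 3.* We argue given $U=u$ and use only rational $\beta$ and $\tau$, so one null set suffices. Under (1) and (2) of the theorem, $Y$ is a multiple of $X_j$ plus a variable independent of $X_j$. This proves sufficiency.

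For necessity, fix $j$ and put $Z=(X^T,\epsilon)^T$. For each $\beta$, the conditional quantile lines at different levels are ordered on all of $\mathbb R$. They therefore share a slope $\gamma(\beta)$, and $Y-\gamma(\beta)X_j$ is independent of $X_j$.

Choose $p+1$ linearly independent vectors of the form $(\beta^T,1)$. Let $v_j\in\mathbb R^{p+1}$ satisfy $(\beta^T,1)v_j=\gamma(\beta)$ for each of them. The conditional laws of $Z-v_jX_j$ given $X_j=t$ then form a tight family. For any other $\beta$, their images under $(\beta^T,1)$ are translates of one law by $\{\gamma(\beta)-(\beta^T,1)v_j\}t$. Tightness forces this slope to be zero. The conditional characteristic functions thus agree on a dense set, so
$$Z-v_jX_j\ \text{ is independent of }X_j . \tag{9}$$
In particular, $v_{jj}=1$. Write $v_j'$ for the first $p$ coordinates of $v_j$.

If $v_j'$ is the $j$th unit vector, then $X_j$ is independent of the other covariates. Otherwise $v_{jl}\ne0$ for some $l\ne j$ with $l\le p$. Put $V=X_l-v_{jl}X_j$, which is nondegenerate and independent of $X_j$. By (9) for the index $l$, the forms
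$$v_{jl}X_j+V\qquad\text{and}\qquad(1-v_{jl}v_{lj})X_j-v_{lj}V$$
are independent. We cannot have $v_{jl}v_{lj}=1$, since $V$ would then be independent of $v_{jl}X_j+V$.

The Darmois–Skitovich theorem [14, Chapter 3] states that if two linear forms in independent variables are independent, then every variable with a nonzero coefficient in both is normal. Hence $X_j$ is normal.

Let $\mathcal G$ be the set of indices of this second kind, and let $\varphi$ be the characteristic function of $X_{\mathcal G}$. By (9), for $j\in\mathcal G$, $\varphi(\xi)$ is the exponential of a quadratic times a function free of $\xi_j$. So every partial derivative of $\log\varphi$ is affine near zero. Thus $\log\varphi$ is quadratic near zero, and $X_{\mathcal G}$ is Gaussian. This proves (1).

For $j\in\mathcal G$, the vectors $v_j'$ are rescaled columns of the nonsingular covariance matrix of $X_{\mathcal G}$. Hence $v_1',\dots,v_p'$ form a basis. Choose $\delta$ with $\delta^Tv_j'=v_{j,p+1}$ for all $j$, and put $\epsilon'=\epsilon-\delta^TX$.

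By (9), the pair $(X-v_j'X_j,\epsilon')$ is independent of $X_j$. For bounded $h$, the function $E\{h(\epsilon')\mid X=x\}$ is therefore invariant, almost everywhere, under translation along each $v_j'$. It is thus constant, which proves (2). ∎
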